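# Global Convergence of Wide Networks Trained with Two-Sided Gradient Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Critics of Wasserstein GANs with gradient penalty (WGAN-GP) and neural signed distance functions are both trained with the penalty $\mathbb E(|\nabla u|-1)^2$. This term is nonconvex in the function $u$ itself, so linearizing a wide network does not give a convex problem. Existing theory covers its convex one-sided variant, or linear models. We prove that, in every input dimension $d\ge2$, wide one-hidden-layer networks trained from random initialization approach the global infimum of the population loss. Training proceeds in stages, with either halving weight decay or implicit gradient steps of doubling size. Each stage only has to find an approximate second-order stationary point. It follows that the trained two-sided critic computes congested transport, and that an eikonal penalty of any finite weight enforces its constraint. For maps $\mathbb R^d\to\mathbb R^n$ with an isometry penalty, the result holds whenever $n\ne d$. Our rate is at best logarithmic in the width.

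## 1 Introduction

Several popular methods ask a network to have input gradients of unit length. WGAN-GP [11] does so to approximate a Kantorovich potential, and implicit geometric regularization [10] does so to recover a signed distance function from a point cloud. Both add the term $\lambda\,\mathbb E_{x\sim\sigma}(|\nabla u(x)|-1)^2$ to the loss. They draw fresh points $x$ at every step, so the relevant objective is the population one. This objective is nonconvex in $u$ and often has no smooth minimizer. It has not been known whether local optimization of a network finds its infimum.

**Related works.** Gropp et al. [10] ask why the critical points found in training should have unit gradients, given that a quadratic penalty of finite weight need not enforce its constraint. Their analysis treats the linear model $u(x)=w^Tx$ with nearly planar data. Yang et al. [22] show that the continuum gradient flow of the eikonal loss can be unstable.

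Milne and Nachman [16] prove that the optimal critic for the *one-sided* penalty $(|\nabla u|-1)_+^2$ of [11, 18] computes congested transport. They leave open the two-sided penalty, which is the default for many practitioners, and suggest a convexification argument. Classical relaxation theory [5] can identify the two optimal values, but it says nothing about what training finds.

The neural tangent kernel (NTK) [12] analysis of GANs in [8] concerns losses built from the values of the critic. Recent global convergence theorems for physics-informed networks treat gradient descent on a class of nonlinear PDEs [20] and second-order methods [19]. There, training drives a residual to zero and approaches the solution of a PDE. Here the optimal critic has a nonzero residual, and the eikonal equation has infinitely many almost-everywhere solutions, often none of them smooth.

**Our contributions.** We start from an idea of Bonfanti, Bruno and Cipriani [3]. They split a nonlinear residual into a linear map $\Phi$, which collects derivatives, and a pointwise nonlinearity $R$. At large width only the kernel of $\Phi$ freezes, while the Hessian keeps a term coming from $\nabla^2R$. We show that this surviving term makes the two-sided problem solvable: it supplies negative curvature wherever the two-sided and one-sided penalties differ.

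The difficulty is that the parameters diverge during training, and the network may oscillate at the finest scale available to it. We prove that a scale-invariant form of second-order stationarity excludes this and implies near-optimality. We then prove that staged training reaches such points. To our knowledge, this is the first global convergence theorem for nonlinear networks trained on these population losses.

Section 2 defines the loss, and Section 3 analyzes its linear and nonlinear parts. Section 4 contains the convergence theorems, which Section 5 applies.

## 2 Gradient-Penalized Neural Networks

Let $B$ be the closed unit ball of $\mathbb R^d$. For $u:\mathbb R^d\to\mathbb R^n$, put $\Phi[u]=(u,\nabla u)$. Fix $\kappa\in[0,1)$. For $P\in\mathbb R^{n\times d}$ with singular values $\varsigma_1,\dots,\varsigma_{\min(n,d)}$, let $\rho_i=(\varsigma_i^2+\kappa^2)^{1/2}$ and define
$$R(P)=\sum_i(\rho_i-1)^2,\qquad R_+(P)=\sum_i(\rho_i-1)_+^2,\qquad D(P)=\max_i(1-\rho_i)_+ .$$
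For $n=1$ and $\kappa=0$, $R$ and $R_+$ are the two-sided and one-sided penalties. A positive $\kappa$ models the small constant that implementations often add under the square root. We study
$$\mathcal L(u)=\int\big(R(\nabla u)-V\cdot\nabla u\big)\,d\sigma+\int|T\Phi[u]-Y|^2\,d\pi ,\tag{1}$$
where $T$ is a fixed linear map.

**Assumption 2.1 (on the loss).**

1. We have $n\ne d$. If $\kappa=0$, then $n=1$.
2. $\sigma$ is a probability measure on $B$ whose density, also written $\sigma$, lies in $L^q$ for some $q\in(1,\infty)$.
3. $\pi$ is a finite measure on a compact Lebesgue-null set $S\subset B$.
4. $V\in L^2(\sigma)$ and $Y\in L^2(\pi)$.

Let $\mathcal L_+$ be (1) with $R_+$ in place of $R$, and let $\mathcal L^*=\inf_{u\in C^1}\mathcal L_+(u)$. Since $(\rho-1)_+^2\ge\rho^2/2-1$,
$$\mathcal L(u)\ge\mathcal L_+(u)\ge\tfrac14\|\nabla u\|_{L^2(\sigma)}^2+\|T\Phi[u]-Y\|^2_{L^2(\pi)}-C.\tag{2}$$
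Hence $\mathcal L^*$ is a finite lower bound for $\mathcal L$.

As an example, take $n=1$ and $d\geq 2$. Let $\mu$ be any data distribution on $B$, possibly empirical, and let the generated distribution $\nu$ have a bounded density on $B$. Draw $x\sim\mu$, $y\sim\nu$ and $\tau\sim U[0,1]$ independently, and let $\sigma$ be the law of $z=(1-\tau)x+\tau y$. The WGAN-GP critic maximizes
$$\mathcal J(u)=\int u\,d(\mu-\nu)-\lambda\int R(\nabla u)\,d\sigma .$$
Integration along segments gives $\int u\,d(\mu-\nu)=\mathbb E[\nabla u(z)\cdot(x-y)]$. Thus $\mathcal J=-\lambda\mathcal L$, with $V(z)=\mathbb E[x-y\mid z]/\lambda$ and $\pi=0$. Writing $q'=q/(q-1)$, Minkowski's inequality gives $\|\sigma\|_{L^q}\le\|\nu\|_{L^q}\int_0^1\tau^{-d/q'}d\tau$. Assumption 2.1 therefore holds for any $q'>d$.

## 3 Neural Tangent Kernel for Gradient Penalties

We train all parameters $\theta=(a_j,w_j,b_j)_{j\le m}$ of
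$$u_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\phi(w_j\cdot x+b_j),\qquad L(\theta)=\mathcal L(u_\theta).$$

**Assumption 3.1 (on the network).** At the initialization $\theta_0$ the neurons are i.i.d., and $a_j\sim\mathcal N(0,I_n)$ is independent of $(w_j,b_j)$. One of the following holds.

- **(a)** $\phi$ is real analytic and $\phi''$ is a nonzero Schwartz function. The pair $(w,b)$ has a Student law with $\alpha>8$ degrees of freedom, that is, a density proportional to $(1+(|w|^2+b^2)/\alpha)^{-s}$, where $s=(\alpha+d+1)/2$.
- **(b)** $\phi(\tau)=\tau_+^p$ for an integer $p\ge4$, and $(w,b)$ is standard Gaussian. In this case we set $s=p+(d-1)/2$.

Case (a) includes tanh, softplus and GELU. For large $\alpha$, the law of each neuron is arbitrarily close to Gaussian.

Let $X=L^2(\sigma+\pi;\mathbb R^n\times\mathbb R^{n\times d})$. Because $s>d/2+1$, the map $\Phi$ is bounded from the Sobolev space $H^s=H^s(\mathbb R^d;\mathbb R^n)$ to $X$. Following [3], we isolate the part of the model that linearizes:
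$$G(\theta)=\Phi[u_\theta]\in X,\qquad J=G'(\theta_0).$$

**Proposition 3.2.** *There is $c>0$, and for each $\varepsilon>0$ there is $C_0\ge1$, such that for every $m$ the following hold with probability at least $1-\varepsilon$, where $\eta=C_0m^{-c}$.*

1. $\|u_{\theta_0}\|_{C^2(2B)}\le C_0$.
2. $\|G''(\theta)\|\le\eta$ *whenever* $|\theta-\theta_0|\le1/\eta$.
3. $JJ^*\preceq C_0\Phi\Phi^*+\eta^2I$ *and* $\Phi\Phi^*\preceq C_0JJ^*+\eta^2I$.

*Proof.* See Appendix A. Item 2 is the block-diagonal Hessian estimate of [15, 3]. Item 3 says that distance in parameter space is comparable to distance in $H^s$, up to a small error. ∎

### 3.1 The difference between one-sided and two-sided penalties

View $\mathcal L$ as a function on $X$. For $\kappa>0$, the chain rule gives
$$\nabla^2L(\theta)[v,v]=\mathcal L''[G'v,G'v]+\mathcal L'\big[G''[v,v]\big].$$
The second term vanishes as $m\to\infty$, while the first survives. For a convex penalty the first term is nonnegative. The next lemma describes it for the two-sided penalty, in a form that also covers $\kappa=0$.

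**Lemma 3.3.** *There are $c_0>0$, matrices $R'(P)$ and uniformly bounded quadratic forms $A(P)$, both Borel in $P$, with the following properties.*

1. *The remainder $R(P+Q)-R(P)-R'(P)\cdot Q$ is at most $C|Q|^2$. As $Q\to0$, it is also at most $\frac12A(P)[Q]+o(|Q|^2)$.*
2. *$R_+$ is convex with Lipschitz gradient, and $|R-R_+|+|R'-\nabla R_+|\le CD$.*
3. *If $D(P)\ge\delta>0$, there are rank-one matrices $Q_1,Q_2$ of unit norm such that*
$$A(P')[Q_1]+A(P')[Q_2]\le-\delta\quad\text{whenever }|P'-P|\le c_0\delta .$$

*Proof.* See Appendix B. When $n\neq d$, a singular value that is too small can be increased at second order by moving in an unused direction. Rank deficiency is used in the same way in low-rank semidefinite optimization [13]. ∎

**Remark 3.4.** For $n=d$ there are spurious minima already in function space. The zero set of $R$ is $\sqrt{1-\kappa^2}\,O(d)$. It has two components, and the trace has a smaller maximum on the one with negative determinant. For small $\epsilon>0$, the function $R(P)-\epsilon\operatorname{tr}P$ therefore has a non-global local minimizer $P_0$ near that component. With $V=\epsilon I$ and $\pi=0$, the map $x\mapsto P_0x$ is a non-global local minimizer of $\mathcal L$ in $C^1$.

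| | One-sided | Two-sided, $n\ne d$ | Two-sided, $n=d$ |
|---|---|---|---|
| Loss as a function of $u$ | Convex | Nonconvex | Nonconvex |
| Surviving curvature | Nonnegative | Indefinite | Indefinite or kinked |
| Local optimality implies global | Yes, in function space | Yes, in the sense of Theorem 4.2 | No (Remark 3.4) |

*Table 1: The penalties and their landscapes.*

## 4 Convergence results

We measure stationarity relative to the distance traveled from the initialization.

**Definition 4.1.** A point $\theta$ is *$(\beta,r)$-stationary* if $|\theta-\theta_0|\le r$ and there is a vector $g$ with $|g|\le\beta/r$ such that, for every $v$,
$$L(\theta+\tau v)\ge L(\theta)+\tau\,g\cdot v-\frac{\beta\tau^2}{2r^2}|v|^2+o(\tau^2)\qquad(\tau\to0).$$
For $\kappa>0$ this condition reads $|\nabla L(\theta)|\le\beta/r$ and $\nabla^2L(\theta)\succeq-(\beta/r^2)I$.

The bounds involve two deterministic quantities:
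$$\omega(t)=t+\sup_{|z|\le t}\|\sigma(\cdot+z)-\sigma\|_{L^1}+\sigma\{\operatorname{dist}(\cdot,S)\le t\},\qquad \operatorname{app}(r)=\inf_{\|u\|_{H^s}\le r}\mathcal L_+(u)-\mathcal L^* .$$
Translations are continuous in $L^1$ and $S$ is compact and null, so $\omega(t)\to0$ as $t\to0$. Since $H^s$ is dense in $C^1(B)$, we have $\operatorname{app}(r)\to0$ as $r\to\infty$. Put
$$\gamma=(12\lceil s\rceil+3q'+5)^{-1}.$$
Below, $C$ depends on the loss, on $\phi$, on the law of a neuron and on $\varepsilon$. It does not depend on $m$, $r$, $\beta$ or the number of stages.

**Theorem 4.2.** *Let Assumptions 2.1 and 3.1 hold, and work on the event of Proposition 3.2. Suppose that $\eta r^3\le\beta\le1\le r$. Then every $(\beta,r)$-stationary point with $L(\theta)\le L(\theta_0)+1$ satisfies*
$$L(\theta)-\mathcal L^*\le C\Big(\beta^\gamma+\omega\big(r^{-1/(s-1)}\big)^{1/3}\Big)+\operatorname{app}(r).$$

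*Proof.* The full argument is in Appendix C. Within distance $r$ of $\theta_0$, the field $\nabla u_\theta$ is nearly constant on most balls much smaller than $r^{-1/(s-1)}$. If $D(\nabla u_\theta)$ is large on such a ball, Lemma 3.3 provides a localized wave of negative curvature. Up to powers of the target accuracy, this curvature has size $r^{-2}$ in parameter space, which is impossible for small $\beta$. So $\mathcal L$ and its first variation nearly agree with those of the convex functional $\mathcal L_+$ at $u_\theta$, and the first-order condition finishes the proof. ∎

### 4.1 Training in stages

A fixed weight decay $\epsilon|\theta-\theta_0|^2$ only guarantees $\epsilon r^2=O(1)$. This gives $\beta=O(1)$, which is too weak for Theorem 4.2. We make $\beta$ small by varying $\epsilon$. For $k=1,2,\dots$, let
$$F_k(\theta)=L(\theta)+2^{-k}|\theta-\bar\theta_k|^2 ,$$
with one of two choices used throughout.

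- **Annealed weight decay:** $\bar\theta_k=\theta_0$.
- **Implicit gradient descent:** $\bar\theta_k=\theta_{k-1}$. This is the backward Euler scheme for the unregularized loss, with step size $2^{k-1}$.

We call $(\theta_k)$ *admissible* if, for every $k$, we have $F_k(\theta_k)\le F_k(\theta_{k-1})+2^{-k}$, and either $\theta_k$ is a local minimizer of $F_k$, or $\kappa>0$ and
$$|\nabla F_k(\theta_k)|\le2^{-k},\qquad\nabla^2F_k(\theta_k)\succeq-2^{-k}I.\tag{3}$$

**Theorem 4.3.** *Let Assumptions 2.1 and 3.1 hold, and fix $\varepsilon>0$. There is $C$ such that, for all $K\ge1$ and $m\ge C^K$, the following holds with probability at least $1-\varepsilon$. Every admissible sequence satisfies, for all $k\ge K$,*
$$0\le L(\theta_k)-\mathcal L^*\le e_K:=C\Big(K^{-\gamma}+\omega\big(2^{-K/(8s-8)}\big)^{1/3}\Big)+\operatorname{app}(2^{K/8}).$$
*In particular, $e_K\to0$, so the loss tends to its infimum over all $C^1$ functions as the width and the number of stages grow.*

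*Proof.* See Appendix D. The numbers $2^{-k}|\theta_k-\theta_0|^2$ have bounded sum, so some stage is $(\beta,r)$-stationary with $\beta=O(1/K)$. This is a discrete form of Struwe's monotonicity trick [21]. ∎

The theorem allows an adversary to choose the local minimizer at each stage, subject to the descent condition. Standard local methods produce admissible sequences.

**Proposition 4.4.** *Let $\kappa>0$. Starting from $\theta_{k-1}$, sufficiently small gradient and negative-curvature steps reach an admissible $\theta_k$ in finitely many iterations. In case (a), plain gradient descent on $F_k$ does so almost surely, provided its constant step is small enough and it starts uniformly in a small enough ball around $\theta_{k-1}$.*

*Proof.* See Appendix D. ∎

## 5 Applications

In this section, $(\theta_k)$ is admissible, $k\ge K$, and the conclusion of Theorem 4.3 holds.

### 5.1 The WGAN-GP critic

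In the example of Section 2, Theorem 4.3 shows that the trained critic is within $\lambda e_K$ of the best critic. We can also identify what it computes. Suppose that both $\mu$ and $\nu$ have bounded densities, and consider the congested transport problem
$$\mathcal C=\min\Big\{\int_B\Big(\frac{|\mathbf w|^2}{4\lambda\sigma}+|\mathbf w|\Big)dx:\ \mathbf w\in L^2,\ \nabla\cdot\mathbf w=\mu-\nu\Big\},$$
with no flux through $\partial B$. Milne and Nachman [16, Theorem A and Section 5] prove the following.

- The density $\sigma$ is bounded, and the problem has a unique minimizer $\mathbf w^*$.
- The supremum over $H^1$ of the one-sided objective with $\kappa=0$ equals $\mathcal C$.
- If $u$ is within $\epsilon$ of that supremum, then $\|\mathbf w[u]-\mathbf w^*\|^2_{L^2}\le C\epsilon$, where $\mathbf w[u]=-2\lambda\sigma(|\nabla u|-1)_+\nabla u/|\nabla u|$.

**Corollary 5.1.** *For $d\ge2$ and every $\lambda>0$, the critic $u=u_{\theta_k}$ trained with the two-sided penalty satisfies*
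$$|\mathcal J(u)-\mathcal C|\le\lambda(e_K+\kappa^2),\qquad\|\mathbf w[u]-\mathbf w^*\|_{L^2}^2\le C(e_K+\kappa^2),\qquad\int D(\nabla u)^2d\sigma\le e_K .$$

*Proof.* Let $\mathcal L_{+,0}$ denote $\mathcal L_+$ with $\kappa=0$. Since the densities are bounded, its infima over $C^1$ and $H^1$ agree and equal $-\mathcal C/\lambda$. The function $x\mapsto(\sqrt x-1)_+^2$ is nondecreasing and 1-Lipschitz, so $0\le\mathcal L_+-\mathcal L_{+,0}\le\kappa^2$. Hence
$$-\mathcal C/\lambda\le\mathcal L_{+,0}(u)\le\mathcal L(u)\le-\mathcal C/\lambda+\kappa^2+e_K,$$
which gives the first two claims. The last integral equals $\mathcal L(u)-\mathcal L_+(u)\le e_K$. ∎

### 5.2 Eikonal and isometry penalties

**Corollary 5.2.** *Let $V=0$. In each of the following cases $\mathcal L^*=0$, so the penalty and the data term are both at most $e_K$.*

1. *$n=1$ and the data term is $\int u^2d\pi$, for instance on a point cloud or a surface.*
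2. *$n=1$ and the data term is a positive multiple of $\sum_i\big(u(x_i)^2+|\nabla u(x_i)-\mathbf n_i|^2\big)$, for finitely many distinct points $x_i$ and arbitrary normals $\mathbf n_i$.*
3. *The data term is $\int|u-Y|^2d\pi$, where $Y:S\to\mathbb R^n$ is $\sqrt{1-\kappa^2}$-Lipschitz.*

*Proof.* Here $\mathcal L_+\ge0$. In case 1, $\mathcal L_+(0)=0$. In case 2, choose $\zeta_i\in C_c^\infty$ with $\zeta_i(0)=0$ and $\nabla\zeta_i(0)=\mathbf n_i$. For small $\epsilon$, the function $\sum_i\epsilon\zeta_i((x-x_i)/\epsilon)$ fits the data. Its gradient is bounded and its support has vanishing $\sigma$-measure as $\epsilon\to0$. In case 3, extend $Y$ by Kirszbraun's theorem and mollify. The resulting maps satisfy $R_+(\nabla u)=0$ and converge uniformly to $Y$ on $S$. ∎

The penalty weight can be absorbed into $\pi$. Cases 1 and 2 therefore answer the feasibility question of [10] in our setting, for every finite weight and without a planarity assumption. As in the analysis of [10], the data terms are squared. Case 3 concerns isometry penalties like those of [9]: local training finds a nearly isometric map through any short data. This is an $L^2$ counterpart, for training, of the flexibility discovered by Nash and Kuiper [17].

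### 5.3 Limitations and possible extensions

The bounds are far from practical. In case 1 above, with $S$ finite and $\sigma$ of bounded variation, they give a loss of $O((\log m)^{-\gamma})$. We do not bound the number of iterations within a stage, and the proof does not cover gradient descent on $L$ without stages.

The proof of Theorem 4.3 uses the architecture only through its smoothness and Proposition 3.2. We have verified that proposition for one hidden layer under Assumption 3.1, which excludes analytic activations with exactly Gaussian weights. We also require $\sigma$ to have a density, and we keep the generator fixed. Finally, we do not decide which solution of the eikonal equation is selected, which is the second question of [10].

## 6 Conclusion

A two-sided gradient penalty remains nonconvex at infinite width. When the input and output dimensions differ, the curvature responsible for this also moves training out of the region where the penalty differs from its convex version. Staged local training thus solves the nonconvex problem globally. Whether polynomial width and time suffice remains open.

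## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

[2] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

[3] A. Bonfanti, G. Bruno, C. Cipriani. The challenges of the nonlinear regime for physics-informed neural networks. *NeurIPS*, 2024.

[4] E. Candès. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.*, 1999.

[5] B. Dacorogna. *Direct Methods in the Calculus of Variations*. Springer, 2008.

[6] R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.

[7] R. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. AMS*, 1966.

[8] J.-Y. Franceschi, E. de Bézenac, I. Ayed, M. Chen, S. Lamprier, P. Gallinari. A neural tangent kernel perspective of GANs. *ICML*, 2022.

[9] A. Gropp, M. Atzmon, Y. Lipman. Isometric autoencoders. arXiv preprint, 2020.

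[10] A. Gropp, L. Yariv, N. Haim, M. Atzmon, Y. Lipman. Implicit geometric regularization for learning shapes. *ICML*, 2020.

[11] I. Gulrajani, F. Ahmed, M. Arjovsky, V. Dumoulin, A. Courville. Improved training of Wasserstein GANs. *NeurIPS*, 2017.

[12] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

[13] M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 2010.

[14] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

[15] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*, 2020.

[16] T. Milne, A. Nachman. Wasserstein GANs with gradient penalty compute congested transport. *COLT*, 2022. arXiv:2109.00528.

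[17] J. Nash. $C^1$ isometric imbeddings. *Ann. Math.*, 1954. N. Kuiper. On $C^1$-isometric imbeddings. *Indag. Math.*, 1955.

[18] H. Petzka, A. Fischer, D. Lukovnikov. On the regularization of Wasserstein GANs. *ICLR*, 2018.

[19] K. Riedl, J. Sirignano, K. Spiliopoulos. Global convergence of second-order methods for physics-informed neural networks in the overparameterized limit. arXiv:2611.34452, 2026.

[20] J. Sirignano, K. Spiliopoulos, S. Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726, 2026.

[21] M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. *Acta Math.*, 1988.

[22] H. Yang, Y. Sun, G. Sundaramoorthi, A. Yezzi. StEik: stabilizing the optimization of neural signed distance functions and finer shape representation. *NeurIPS*, 2023.

## Supplemental Material

- Appendix A: Proof of Proposition 3.2
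- Appendix B: Proof of Lemma 3.3
- Appendix C: Proof of Theorem 4.2
- Appendix D: Proofs of Theorem 4.3 and Proposition 4.4

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_s$ for the $H^s$ norm, and $\|\cdot\|$ for the norm of $X$ or an operator norm. A hat denotes the Fourier transform. Throughout, $N=\lceil s\rceil$.

## A Proof of Proposition 3.2

**Item 1.** Condition on the $(w_j,b_j)$. Each component of each derivative of $u_{\theta_0}$ of order at most two is a centered Gaussian process on $2B$. Its variance at $0$ is at most $\Gamma^2$, and its increments have variance at most $\Gamma^2|x-x'|^2$, where
$$\Gamma^2=\frac Cm\sum_j\|\phi(w_j\cdot x+b_j)\|^2_{C^3(2B)},\qquad\mathbb E\Gamma^2\le C .$$
Sudakov–Fernique comparison with a linear Gaussian process bounds the expected supremum of its absolute value by $C\Gamma$. Markov's inequality gives item 1.

**Item 2.** Write $z=(a,w,b)$ for a neuron. Set $e=2$ in case (a) and $e=p$ in case (b), so that $\mathbb E|z|^{4e}<\infty$. On $B$, the first and second $z$-derivatives of $\Phi[a\phi(w\cdot x+b)]$ are bounded by $C(1+|z|)^e$. Derivatives mixing different neurons vanish, so
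$$\|G''(\theta)\|\le Cm^{-1/2}\max_j(1+|z_j|)^e .$$
Let $c=1/(4e)$. By Markov's inequality and a union bound, $\max_j|z_j|\le Cm^c$ at initialization with the required probability. Then $\|G''(\theta)\|\le Cm^{-1/4}$ for $|\theta-\theta_0|\le m^c$, which gives item 2.

**Item 3.** The operator $JJ^*$ is an average of $m$ i.i.d. operators whose Hilbert–Schmidt norms are at most $C(1+|z_j|)^{2e}$. Let $K_\Phi$ be their mean. Chebyshev's inequality gives $\|JJ^*-K_\Phi\|\le Cm^{-1/2}$ with the required probability. It remains to prove
$$C^{-1}\Phi\Phi^*\preceq K_\Phi\preceq C\Phi\Phi^*.$$

For $\zeta\in X$, define scalar distributions $\Lambda_i$ by $\sum_{i\le n}\Lambda_i(h_i)=\langle\zeta,\Phi[h]\rangle$. They have order at most one and are supported in $B$. Put
$$\mathcal Q_\psi(\Lambda)=\mathbb E\,\big|\Lambda\big(\psi(w\cdot x+b)\big)\big|^2 .$$
Then $\|\Phi^*\zeta\|_s^2=\sum_i\|\Lambda_i\|_{-s}^2$. Since $\mathbb E\,aa^T=I$,
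$$\langle\zeta,K_\Phi\zeta\rangle=\sum_i\Big(\mathcal Q_\phi(\Lambda_i)+\mathcal Q_{\phi'}(\Lambda_i)+\sum_{l\le d}\mathcal Q_{\phi'}(x_l\Lambda_i)\Big).$$
Multiplication by a smooth compactly supported function is bounded on $H^{\pm s}$. So it suffices to prove
$$\mathcal Q_\psi(\Lambda)\le C\|\Lambda\|_{-s}^2\quad(\psi=\phi,\phi'),\qquad\|\Lambda\|^2_{-s}\le C\,\mathcal Q_{\phi'}(\Lambda).\tag{4}$$
By mollification and dominated convergence, we may take $\Lambda$ smooth and supported in $2B$. Let $U(w,b)=\int\Lambda(x)\psi(w\cdot x+b)\,dx$, and let $\varrho$ be the density of $(w,b)$. We use ridgelet calculations [4]; estimates related to case (b) appear in [2].

*Upper bound.* Each moment of $\Lambda$ of degree at most $N$ is bounded by $C\|\Lambda\|_{-s}$. Subtracting the corresponding multiples of fixed smooth functions dual to the monomials, we may assume that these moments vanish. Taylor's theorem then gives
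$$|\hat\Lambda(\xi)|\le C|\xi|^{N+1}\|\Lambda\|_{-s}\qquad(|\xi|\le1).\tag{5}$$
For $w\neq0$, the Fourier transform of $U(w,\cdot)$ is $\hat\psi(\tau)\hat\Lambda(-\tau w)$. This is a Schwartz function, because $\tau^{N+1}\hat\psi$ is Schwartz in case (a) and a monomial in case (b). We use $\varrho(w,b)\le\varrho(w,0)$, Plancherel's identity and the substitution $\xi=-\tau w$ to obtain
$$\mathcal Q_\psi(\Lambda)\le C\int|\hat\Lambda(\xi)|^2\Big(\int\varrho(\xi/\tau,0)\,|\hat\psi(\tau)|^2|\tau|^{-d}d\tau\Big)d\xi .$$
In case (a), $\varrho(w,0)\le C|w|^{-2s}$ and $\int|\tau|^{2s-d}|\hat\psi|^2d\tau<\infty$, so the inner integral is at most $C|\xi|^{-2s}$. In case (b), $|\hat\psi|$ is a multiple of $|\tau|^{-p}$ or $|\tau|^{-p-1}$. By scaling, the inner integral is then a multiple of $|\xi|^{-2s}$ or $|\xi|^{-2s-2}$. Using (5) on $|\xi|\le1$ gives the first bound in (4).

*Lower bound in case (a).* Take $\psi=\phi'$. The function $\tau^{N+d}|\tau|^{-d}\hat\psi$ is integrable and nonzero. Hence there is a real $\vartheta_0\in C_c^\infty(\mathbb R)$ whose derivative $\vartheta=\vartheta_0^{(N+d)}$ satisfies $\int\hat\psi\,\overline{\hat\vartheta}\,|\tau|^{-d}d\tau\ne0$.

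For smooth $h$ supported in $3B$, let $H(w,b)=\int h(x)\vartheta(w\cdot x+b)\,dx$. Parseval's identity in $b$ and the same substitution give
$$\iint UH\,db\,dw=c_\vartheta\int\Lambda h\,dx,\qquad c_\vartheta\ne0 .$$
The support of $H$ lies in $\{|b|\le C(1+|w|)\}$, where $1/\varrho\le C(1+|w|)^{2s}$. Therefore
$$\iint\frac{H^2}{\varrho}\le C\iint\Big(1+\frac{|\xi|}{|\tau|}\Big)^{2s}|\hat h(\xi)|^2|\hat\vartheta(\tau)|^2|\tau|^{-d}\,d\tau\,d\xi\le C\|h\|_s^2 .$$
Cauchy–Schwarz yields $|\Lambda(h)|\le C\mathcal Q_{\phi'}(\Lambda)^{1/2}\|h\|_s$. A cutoff equal to one on $2B$ extends this to all $h\in H^s$.

*Lower bound in case (b).* Take $\psi=\phi'$ and $1\le|w|\le2$. The function $\partial_b^pU(w,\cdot)$ is supported in $[-4,4]$, and its Fourier transform is $p!\,\hat\Lambda(-\tau w)$. By integration by parts against a cutoff, its $H^{-p}(\mathbb R)$ norm is at most $C\|U(w,\cdot)\|_{L^2(-5,5)}$. The Gaussian density is bounded below on this region, so
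$$C\mathcal Q_{\phi'}(\Lambda)\ge\int_{1\le|w|\le2}\int\frac{|\hat\Lambda(\tau w)|^2}{(1+\tau^2)^p}\,d\tau\,dw\ge\int\frac{|\hat\Lambda(\xi)|^2|\xi|^{1-d}}{(1+|\xi|^2)^p}\,d\xi\ge C^{-1}\|\Lambda\|_{-s}^2 .$$
This completes the proof of (4). ∎

## B Proof of Lemma 3.3

By transposition, assume $n<d$. The $\rho_i$ are the singular values of $[P,\kappa I_n]$, and $R_+(P)$ is the squared distance from this matrix to the unit ball of the operator norm. Hence $R_+$ is convex with Lipschitz gradient. For a singular value decomposition $P=\sum_i\varsigma_i\,a_i\otimes e_i$,
$$\nabla R_+(P)=2\sum_i(\rho_i-1)_+\frac{\varsigma_i}{\rho_i}\,a_i\otimes e_i ,$$
with the convention $0/0=0$. Define $R'(P)$ by the same formula without the positive part. Item 2 follows.

**The case $\kappa>0$.** Here $R$ is real analytic and $R'=\nabla R$. Take $A=\nabla^2R$. Up to an additive constant,
$$R(P)=|P|^2-\operatorname{tr}f(\mathcal P),\qquad\mathcal P=\begin{pmatrix}0&P\\P^T&0\end{pmatrix},\qquad f(x)=\sqrt{x^2+\kappa^2}.$$
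The function $f''$ and all its derivatives are integrable. So $f(x)=\kappa+\int(1-\cos\tau x)\tau^{-2}\mathsf f(\tau)\,d\tau$, where $\mathsf f$ is a multiple of $\widehat{f''}$ and is bounded and rapidly decreasing. By Duhamel's formula, the $j$-th derivative of $\operatorname{tr}e^{i\tau\mathcal P}$ in $P$ is $O(|\tau|^j)$, uniformly in $P$. Thus the second and third derivatives of $R$ are bounded. This gives item 1 and shows that $A$ is Lipschitz.

If $D(P)\ge\delta$, choose $i$ with $\rho_i\le1-\delta$ and a unit vector $\xi\in\ker P$. For $Q=a_i\otimes\xi$,
$$(P+\tau Q)(P+\tau Q)^T=PP^T+\tau^2a_ia_i^T .$$
Only $\rho_i^2$ changes, and it becomes $\rho_i^2+\tau^2$. Hence $A(P)[Q]=2(1-1/\rho_i)\le-2\delta$. Item 3 follows with $Q_1=Q_2=Q$ and $c_0$ small.

**The case $\kappa=0$, $n=1$.** Now $d\ge2$ and $R(P)=|P|^2-2|P|+1$. Put $\tilde P=P/|P|$, with $\tilde P=0$ when $P=0$, and set
$$A(P)[Q]=2|Q|^2-2\min(4,1/|P|)\big(|Q|^2-(\tilde P\cdot Q)^2\big).$$
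Convexity of the norm bounds the remainder in item 1 by $|Q|^2$. For $P\ne0$, the form $A(P)$ dominates $\nabla^2R(P)$. For $P=0$ and $|Q|\le1/2$, the remainder is $|Q|^2-2|Q|\le-3|Q|^2=\frac12A(0)[Q]$. This proves item 1.

For item 3, take $c_0=1/100$ and note that $\delta\le1$. If $|P|<1/8$, then $|P'|\le1/4$, and any orthonormal pair satisfies $A(P')[Q_1]+A(P')[Q_2]\le4-8\le-\delta$.

If $1/8\le|P|\le1-\delta$, take $Q_1=Q_2=Q\perp P$. Then $1/9\le|P'|\le1-0.99\delta$ and $(\tilde P'\cdot Q)^2\le0.01\delta$. Therefore
$$A(P')[Q]\le2-2(1+0.99\delta)(1-0.01\delta)\le-\delta.\qquad∎$$

## C Proof of Theorem 4.2

Put $P=\nabla u_\theta$, $t=r^{-1/(s-1)}$ and $\delta=\beta^\gamma+\omega(t)^{1/3}$. Proposition 3.2(1) gives $L(\theta)\le C$, so we may assume $\delta<1$. Then $t$, $\omega(t)$ and $\beta$ are all at most $\delta^3$. By (2),
$$\|P\|_{L^2(\sigma)}+\|TG(\theta)-Y\|_{L^2(\pi)}\le C .$$
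For $W=(W_0,W_1)\in X$, define
$$\mathcal L'[W]=\int(R'(P)-V)\cdot W_1\,d\sigma+2\int(TG(\theta)-Y)\cdot TW\,d\pi,$$
$$\mathcal A[W]=\int A(P)[W_1]\,d\sigma+2\int|TW|^2d\pi .$$
Both forms have norm at most $C$. We first transfer stationarity from the parameters to $H^s$.

**Lemma C.1.** *There is $\bar u\in H^s$ with $\|\bar u\|_s\le Cr$ and $\|G(\theta)-\Phi\bar u\|\le C\delta^3$. Moreover, every $h\in H^s$ satisfies*
$$|\mathcal L'[\Phi h]|\le C\beta r^{-1}\|h\|_s,\qquad\mathcal A[\Phi h]\ge-C\beta r^{-2}\|h\|_s^2 .\tag{6}$$

*Proof.* Douglas's lemma [7] states that if bounded Hilbert space operators satisfy $E_1E_1^*\preceq E_2E_2^*$, then $E_1=E_2E_3$ for a contraction $E_3$. Apply it to Proposition 3.2(3), with $E_2$ a row of two operators. We obtain contractions $O_1,\dots,O_4$ with
$$J=\sqrt{C_0}\,\Phi O_1+\eta O_2,\qquad\Phi=\sqrt{C_0}\,JO_3+\eta O_4 .$$
Since $r\le1/\eta$, Proposition 3.2(2) gives
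$$\|G'(\theta)-J\|\le\eta r,\qquad\|G(\theta)-G(\theta_0)-J(\theta-\theta_0)\|\le\eta r^2\le\beta .$$
Multiply $u_{\theta_0}$ by a smooth cutoff equal to one near $B$ and supported in $2B$, and mollify at scale $t$. The result is within $Ct$ of $u_{\theta_0}$ in $C^1(B)$, and its $H^s$ norm is at most $Ct^{2-s}\le Cr$. Adding $\sqrt{C_0}\,O_1(\theta-\theta_0)$ to it gives $\bar u$.

The second-order Taylor expansion of $G(\theta+\tau v)$ in $\tau$ holds uniformly on $B$. Lemma 3.3(1) and the reverse Fatou lemma therefore give
$$L(\theta+\tau v)\le L(\theta)+\tau\mathcal L'[G'(\theta)v]+\frac{\tau^2}2\Big(\mathcal A[G'(\theta)v]+\mathcal L'\big[G''(\theta)[v,v]\big]\Big)+o(\tau^2).$$
Comparing with Definition 4.1 for both signs of $\tau$, we find
$$\mathcal L'[G'(\theta)v]=g\cdot v,\qquad\mathcal A[G'(\theta)v]\ge-(\beta r^{-2}+C\eta)|v|^2 .$$
Choose $v=\sqrt{C_0}\,O_3h$. Then $|v|\le C\|h\|_s$ and $\|G'(\theta)v-\Phi h\|\le C\eta r\|h\|_s$. Since $\eta r\le\beta r^{-2}\le1$, (6) follows. ∎

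We now fix an integer $M$ and a length $\ell$ by
$$M=\lceil\delta^{-3}\rceil,\qquad\ell^{2s-2}r^2=\delta^{6N+3q'+2}.$$
Then $\ell\le t\delta^3$ and $M\ell\le2t$. Since $\beta\le\delta^{1/\gamma}$,
$$\beta r^{-2}(M/\ell)^{2s-2}\le C\beta\,\delta^{-12N-3q'-2}\le C\delta^3 .\tag{7}$$
The next lemma shows that $P$ is nearly constant at scale $\ell$.

**Lemma C.2.** *For every $z\in B$, we have $\sigma\{y:|P(y+\ell z)-P(y)|>c_0\delta\}\le C\delta^3$.*

*Proof.* The $L^1$ modulus of continuity is subadditive. So for every Borel set $E$ and every $|z'|\le2Nt$,
$$\sigma\{y:y+z'\in E\}\le\sigma(E)+C\delta^3 .\tag{8}$$
Let $\bar P=\nabla\bar u$. Lemma C.1 gives $\|\bar P\|_{L^2(\sigma)}\le C$ and $\sigma\{|P-\bar P|>c_0\delta/4\}\le C\delta^4$. By (8), it suffices to bound the $\sigma$-measure of the set where $|\bar P(y+\ell z)-\bar P(y)|>c_0\delta/2$.

We use a pointwise form of Marchaud's inequality [6]. For any sequence $(f_j)_{j\ge0}$, with forward difference $\Delta$,
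$$|f_1-f_0|\le\frac CM\max_{0\le j<N}|f_{jM}|+CM^{N-1}\sum_{0\le j<NM}|\Delta^Nf_j| .\tag{9}$$
To prove it, let $\mathsf p$ be the polynomial of degree less than $N$ with $\mathsf p(j)=f_j$ for $j<N$. Lagrange interpolation of $\tau\mapsto\mathsf p(M\tau)$ gives
$$|\mathsf p(1)-\mathsf p(0)|\le CM^{-1}\max_{j<N}|\mathsf p(jM)| .$$
Summing $N$ times gives $f_j-\mathsf p(j)=\sum_{i\le j-N}\binom{j-i-1}{N-1}\Delta^Nf_i$. These two facts imply (9).

Apply (9) to $f_j=\bar P(y+j\ell z)$. The first term can exceed $c_0\delta/4$ only if $|\bar P(y+jM\ell z)|\ge\delta^{-2}/C$ for some $j<N$. By Chebyshev's inequality and (8), this set has $\sigma$-measure at most $C\delta^3$.

For the second term, use $|e^{i\ell\xi\cdot z}-1|^N\le C(\ell|\xi|)^{s-1}$. By Plancherel's identity, the norm of that term in $L^2(dy)$ is at most
$$CM^N\ell^{s-1}\|\bar u\|_s\le C\delta^{1+3q'/2}.$$
So it exceeds $c_0\delta/4$ on a set of Lebesgue measure at most $C\delta^{3q'}$. By Hölder's inequality, this set has $\sigma$-measure at most $C\delta^3$. ∎

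**Lemma C.3.** *We have $\|D(P)\|_{L^2(\sigma)}\le C\delta$.*

*Proof.* We use the oscillating test functions from the classical proof of the Legendre–Hadamard condition [5]. Fix a smooth $\chi$ supported in $B$ with $\int\chi^2=1$. Let $\operatorname{dist}(y,S)>\ell$, and let $Q=a\otimes\xi$ with $|a|=|\xi|=1$. Let $h_1,h_2$ be the real and imaginary parts of
$$x\mapsto a\,\frac\ell M\,\chi\Big(\frac{x-y}\ell\Big)e^{iM\xi\cdot x/\ell}.$$
They vanish near $S$ and satisfy $\|h_i\|_s^2\le C\ell^d(M/\ell)^{2s-2}$. At $x=y+\ell z$, every real quadratic form $A$ satisfies
$$A[\nabla h_1]+A[\nabla h_2]=\chi(z)^2A[Q]+M^{-2}A[a\otimes\nabla\chi(z)] .$$
Add the second inequality of (6) for $h_1$ and $h_2$, divide by $\ell^d$, and use (7). This gives
$$\int\chi(z)^2A(P(y+\ell z))[Q]\,\sigma(y+\ell z)\,dz\ge-C\delta^6\int_B\sigma(y+\ell z)\,dz-C\delta^3 .\tag{10}$$

Let $E=\{y\in B:D(P(y))\ge\delta,\ \operatorname{dist}(y,S)>\ell\}$, and let $I(y,z)$ be the indicator of $|P(y+\ell z)-P(y)|>c_0\delta$. For $y\in E$, Lemma 3.3(3) supplies $Q_1,Q_2$ with
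$$\sum_{i=1}^2A(P(y+\ell z))[Q_i]\le-\delta+C\,I(y,z).$$
Adding (10) for these two matrices yields
$$\delta\int\chi(z)^2\sigma(y+\ell z)\,dz\le C\int_B\big(I(y,z)+\delta^6\big)\sigma(y+\ell z)\,dz+C\delta^3 .$$
The matrices $Q_i$ no longer appear, so we may integrate over $y\in E$ with respect to Lebesgue measure. Replacing $\sigma(y+\ell z)$ by $\sigma(y)$ on both sides costs at most $C\omega(t)\le C\delta^3$. Lemma C.2 then gives $\delta\,\sigma(E)\le C\delta^3$. Since $D\le1$,
$$\int D(P)^2d\sigma\le\delta^2+\sigma(E)+\omega(t)\le C\delta^2.\qquad∎$$

*Proof of Theorem 4.2.* Let $\|u\|_s\le r$ and $\mathcal L_+(u)\le\mathcal L_+(0)$. By (2), $\|\nabla u\|_{L^2(\sigma)}\le C$. Convexity of $\mathcal L_+$ gives
$$\mathcal L_+(u_\theta)-\mathcal L_+(u)\le\mathcal L'[G(\theta)-\Phi u]+\|R'(P)-\nabla R_+(P)\|_{L^2(\sigma)}\|P-\nabla u\|_{L^2(\sigma)} .$$
By Lemma C.1, the first term is at most $\mathcal L'[\Phi(\bar u-u)]+C\delta^3\le C\beta+C\delta^3$. By Lemmas 3.3(2) and C.3, the second term is at most $C\delta$, and $L(\theta)\le\mathcal L_+(u_\theta)+C\delta$. Taking the infimum over $u$ gives $L(\theta)\le\mathcal L^*+\operatorname{app}(r)+C\delta$. ∎

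## D Proofs of Theorem 4.3 and Proposition 4.4

*Proof of Theorem 4.3.* Work on the event of Proposition 3.2, where $L(\theta_0)-\mathcal L^*\le C$. We first construct numbers $b_k$ such that
$$|\theta_k-\theta_0|^2\le2^kb_k,\qquad|\theta_k-\bar\theta_k|^2\le2^kb_k,\qquad\sum_kb_k\le C,\tag{11}$$
and
$$L(\theta_k)\le L(\theta_0)+1,\qquad L(\theta_{k'})\le L(\theta_k)+b_k+2^{-k}\quad(k'\ge k).\tag{12}$$

For annealed weight decay, set $b_k=2^{-k}|\theta_k-\theta_0|^2$. Admissibility gives $F_1(\theta_1)\le L(\theta_0)+\frac12$ and
$$F_{k+1}(\theta_{k+1})\le F_{k+1}(\theta_k)+2^{-k-1}=F_k(\theta_k)-\tfrac12b_k+2^{-k-1}.$$
Summing and using $F_k\ge L\ge\mathcal L^*$ proves (11) and (12).

For implicit gradient descent, let $x_k=2^{-k/2}|\theta_k-\theta_{k-1}|$. Admissibility gives
$$L(\theta_k)+x_k^2\le L(\theta_{k-1})+2^{-k}.$$
This implies (12) and $\sum_k x_k^2\le C$. Set $b_k=\big(\sum_{j\le k}2^{-(k-j)/2}x_j\big)^2$. The triangle inequality gives the two distance bounds in (11), and Young's convolution inequality gives $\sum_k b_k\le12\sum_k x_k^2$.

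In either case, (11) provides a constant $C_1\ge3$ and an index $j\in[K/2,K]$ with $b_j\le b:=C_1/K$. If $K<3C_1$, the theorem follows from (12) after enlarging $C$. Otherwise set
$$r^2=2^jb,\qquad\beta=3b\le1 .$$
Since $K\le3\cdot2^{K/4}$, we have $r\ge2^{K/8}$.

Now $L=F_j-2^{-j}|\cdot-\bar\theta_j|^2$. In Definition 4.1, take
$$g=\nabla F_j(\theta_j)-2^{1-j}(\theta_j-\bar\theta_j),$$
reading the first term as zero if $\theta_j$ is a local minimizer. Then $|g|\le2^{-j}(1+2r)\le\beta/r$, and the curvature is at least $-3\cdot2^{-j}=-\beta/r^2$. So $\theta_j$ is $(\beta,r)$-stationary.

For $m\ge C^K$ we have $\eta\le2^{-3K/2}$, and hence $\eta r^3\le b^{3/2}\le\beta$. Theorem 4.2 therefore applies to $\theta_j$. Since $\omega$ is nondecreasing and $\operatorname{app}$ is nonincreasing, it gives the stated bound at stage $j$. By (12), every later stage satisfies the same bound up to an additional $b+2^{-K/2}\le CK^{-\gamma}$. ∎

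*Proof of Proposition 4.4.* The function $F_k$ is $C^2$ and coercive, so
$$\mathcal U=\{F_k<F_k(\theta_{k-1})+2^{-k}\}$$
is open and bounded. On its 1-neighborhood, $\nabla F_k$ is bounded, and $\nabla^2F_k$ is bounded and uniformly continuous.

For small $\tau$, a gradient step of size $\tau$ from a point of $\mathcal U$ lowers $F_k$ by at least $\frac\tau2|\nabla F_k|^2$. If the Hessian has an eigenvalue below $-2^{-k}$, a step of length $\tau$ along a suitably signed eigenvector lowers $F_k$ by at least $2^{-k}\tau^2/4$. So while (3) fails, one of these steps lowers $F_k$ by a fixed amount. This can happen only finitely often.

In case (a), $F_k$ is real analytic. Indeed, $L$ is a finite sum of integrals of jointly analytic functions of $(\theta,x)$ against finite signed measures on the compact set $B$. For small $\tau$, the map $\theta\mapsto\theta-\tau\nabla F_k(\theta)$ sends $\mathcal U$ into itself and has an invertible Jacobian there. We use two known results.

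- Bounded gradient descent iterates of an analytic function that satisfy the decrease above converge to a single critical point [1].
- For a $C^1$ self-map of an open set with everywhere invertible Jacobian, the initial points converging to a fixed point whose Jacobian has an eigenvalue of modulus greater than one form a null set [14].

Conditionally on the previous stages, $F_k$ is fixed and the starting point has a density on $\mathcal U$. The iterates therefore converge almost surely to a critical point in $\mathcal U$ with positive semidefinite Hessian. By continuity, (3) holds after finitely many steps. ∎
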